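# A Short Proof of the Sample Complexity of Lyapunov-Stable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Chen (2026) determined, up to logarithmic factors, how many generative samples are needed to learn a stable, near-optimal policy in a countable-state average-reward MDP. We give a short proof of their upper bound, for the same algorithm, LyCore, and the same range of parameters. It rests on two observations. First, the normalized functions that solve the empirical Bellman equation at all states but one are totally ordered, so concentration reduces to counting a chain in a grid. Second, one empirical bias function certifies the learned policy against every stable competitor, directly in the infinite MDP. The proof needs no auxiliary control problems, couplings, second moments of return times, or shell-by-shell error bounds. We also give a short proof of the matching lower bound.

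## 1 Introduction

A controller for a queue or a robot must earn reward while keeping an unbounded state under control. Lu and Chen (2026) formalize this task through a Lyapunov drift constraint. Their algorithm, LyCore, estimates a model on a finite sublevel set of the Lyapunov function, spends fewer samples on its outer states, and follows a known stabilizing policy beyond it. They prove that its sample complexity is minimax optimal up to logarithmic factors.

Two difficulties account for most of their proof. First, the empirical bias depends on the samples whose error it weights. They handle this with two-parameter families of stopped control problems, one for the learned policy and one for a comparator. Second, errors of different sizes must be added along trajectories that can leave the sampled region. They handle this with two couplings, two self-bounding variance estimates, and a decomposition into shells. It is natural to ask:

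*How much of this machinery does the optimal rate require?*

We show that a maximum principle and a calculation over one return cycle suffice. Our contributions are the following.

- **Concentration from order.** Once the Bellman equation at one state is deleted, any two normalized solutions of the remaining equations are pointwise comparable. After rounding, only polynomially many remain, and a union bound applies.
- **One certificate for all policies.** We extend the empirical optimal bias by zero outside the sampled region and use it for every policy. A single one-step inequality controls its fluctuations, and one integral accounts for the unequal sample sizes.
- **Self-contained matching bounds.** Beyond elementary probability, the upper bound uses only optional stopping, the renewal–reward theorem, and solvability of the finite unichain Bellman equation. The lower bound uses Pinsker's inequality in place of a best-arm identification theorem.

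### 1.1 Related Work

**Stable learning in countable MDPs.** The model, the algorithm, and both theorems are due to Lu and Chen (2026), who build on the finite-region method of Liu et al. (2022). We keep their use of return cycles and their idea of verifying drift in both the true and the empirical model. Our hard instances are streamlined versions of theirs.

**Plug-in analysis with a generative model.** Conditioning on the samples at all other states comes from the absorbing-MDP method of Agarwal et al. (2020). Zurek and Chen (2025) apply that method to average reward. Zurek and Chen (2026) use monotonicity of a scalar residual of the absorbing MDPs to replace the cover by two endpoints. They obtain sharp logarithms for finite MDPs with known rewards and equal sample sizes. Our argument also exploits monotonicity, but it orders the solutions themselves and constructs no absorbing MDP. We do not seek sharp logarithms.

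**Classical ingredients.** Discretizing an ordered family is the device behind the Glivenko–Cantelli theorem, and a related count of rounded value functions appears in Zhou et al. (2026, Lemma 23). Telescoping a squared value function is a form of the total-variance argument of Azar et al. (2013). Our testing lemma adapts the comparison with a null instance in Auer et al. (2002).

## 2 Problem Formulation

### 2.1 Countable-State Average-Reward MDPs

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. Each query at $(s,a)$ returns a fresh pair consisting of a reward in $[0,1]$ with mean $r(s,a)$ and a state $S'\sim P(\cdot\mid s,a)$. Policies are stationary and may be randomized.

We write $Ph(s,a)=\mathbb E\,h(S')$. Functions of an action extend linearly to mixtures $\theta\in\Delta(\mathcal A)$. A superscript $\pi$ means evaluation at the mixture $\pi(\cdot\mid s)$.

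### 2.2 Lyapunov Stability

Fix a reference pair $(s_\circ,a_\circ)$ and a known potential $W:\mathcal S\to[1,\infty)$ with $W(s_\circ)=1$. The *core* of radius $u$ is $\mathcal K_u=\{s:W(s)\le u\}$.

**Definition 2.1 (Stable policies).** For $\eta\in(0,1)$, the class $\Pi_\eta$ consists of the policies that play $a_\circ$ at $s_\circ$ and satisfy $P^\pi W\le(1-\eta)W$ at every other state.

**Assumption 2.1 (Structure).** A policy $\pi_{\rm stab}\in\Pi_\zeta$ is known. The cores are enumerable, and $|\mathcal K_u|\le c_Wu^\nu$ for all $u\ge1$. From any $s\ne s_\circ$, every action gives $W(S')\le\alpha W(s)$ almost surely. Finally, $PW(s_\circ,a_\circ)\le\beta$.

Let $\rho(\pi)$ be the long-run average reward of a stable policy. By (1) below, it does not depend on the initial distribution. The benchmark is $\rho^\star_\zeta=\sup_{\pi\in\Pi_\zeta}\rho(\pi)$.

## 3 Return Cycles on Lyapunov Cores

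One lemma supplies all the information we need about trajectories. For a Markov chain $(S_t)$, define

$$\tau=\inf\{t\ge0:S_t=s_\circ\},\qquad T=\inf\{t\ge1:S_t=s_\circ\},\qquad T_u=T\wedge\inf\{t\ge1:W(S_t)>u\}.$$

**Lemma 3.1 (Returns and excursions).** *Suppose the kernel $Q$ of the chain satisfies $QW\le(1-\eta)W$ off $s_\circ$. Let $R\ge1$ and $H\ge(2+\log R)/\eta$.*

*(a) From every state, $\tau<\infty$ almost surely. From every state of $\mathcal K_R$, $\mathbb E\tau\le H$.*

*(b) If $QW(s_\circ)\le\beta$ and $S_0=s_\circ$, then $\mathbb ET<\infty$ and, for $1\le u\le R$,*

$$\mathbb P(T_u<T)\le\beta/u,\qquad \mathbb E(T-T_u)\le\beta H/u.$$

Appendix C contains the proof. A stable policy therefore reaches $s_\circ$ and then runs through i.i.d. cycles of finite mean length. The renewal–reward theorem gives

$$\rho(\pi)=\frac{\mathbb E_{s_\circ}\sum_{t<T}r^\pi(S_t)}{\mathbb E_{s_\circ}T}.\tag{1}$$

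## 4 The Lyapunov-Constrained Learning Algorithm

We recall LyCore. Its inputs include an accuracy $\varepsilon$, a failure probability $\delta$, and a stability slack $\kappa$. From now on, $\eta=(1-3\kappa/4)\zeta$ and $K=\mathcal K_R$.

### 4.1 Drift and Model Learning

For each $s\in K\setminus\{s_\circ\}$ and each action $a$, draw a *drift batch* of $n_{\rm stab}$ samples. Let $\widehat m$ and $\widehat v$ be the sample mean and variance of $W(S')/W(s)$, and set

$$\overline m(s,a)=\min\Big\{\alpha,\ \widehat m+\sqrt{\frac{2\widehat v\Lambda}{n_{\rm stab}}}+\frac{7\alpha\Lambda}{3(n_{\rm stab}-1)}\Big\}.$$

The feasible mixtures at $s$ are $U(s)=\{\theta:\overline m(s,\theta)\le1-(1-\kappa/2)\zeta\}$. The set $U(s_\circ)$ contains only the action $a_\circ$.

Independently, draw a *model batch* of $n(s)$ samples at each of these pairs and at $(s_\circ,a_\circ)$. Replace every next state outside $K$ by $s_\circ$. Let $\widehat r$ and $\widehat P$ be the resulting empirical rewards and transitions.

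### 4.2 Stability-Constrained Planning

A linear program maximizes $\sum_{s,a}x(s,a)\widehat r(s,a)$ over the stationary state–action distributions $x$ of $\widehat P$ whose action mixture lies in $U(s)$ at each state of positive mass. At those states, the output $\widehat\pi$ uses the mixtures of an optimal $x$. At the other states of $K$, it uses a maximizer in a solution of the Bellman equation

$$\widehat\rho+\widehat h(s)=\max_{\theta\in U(s)}(\widehat r+\widehat P\widehat h)(s,\theta),\qquad s\in K.\tag{2}$$

Outside $K$, it follows $\pi_{\rm stab}$. If some $U(s)$ is empty, or either problem has no solution, the output is $\pi_{\rm stab}$.

### 4.3 Sample Sizes

We require

$$H\ge(2+\log R)/\eta,\qquad R\ge4\beta H/\varepsilon.\tag{3}$$

Put $L=\log(R/(\beta H))>1$ and $B=\beta HL$. The *local accuracy* at $s$ is

$$\xi(s)=\min\big\{1,\ \varepsilon\max\{1,W(s)/B\}\big\}.$$

With $C=10^5$, we require $n(s)\ge n_{\rm stab}$ for $s\ne s_\circ$, and

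$$n_{\rm stab}\ge\frac{C\Lambda(\alpha-1+\zeta)}{\kappa^2\zeta^2},\qquad n(s)\ge\frac{C\Lambda H}{\xi(s)^2},\qquad \Lambda\ge\log\frac{C|\mathcal A||K|H\max_s n(s)}{\delta}.\tag{4}$$

Appendix G checks that the shell-dependent parameters of Lu and Chen satisfy these requirements.

## 5 Theoretical Guarantees

Both theorems concern the rate

$$N^\star=|\mathcal A|\,c_W\beta^\nu\left(\frac1{\zeta^{\nu+1}\varepsilon^{\max\{2,\nu\}}}+\frac{\alpha-1+\zeta}{\kappa^2\zeta^{\nu+2}\varepsilon^\nu}\right).$$

The notation $\widetilde O_\nu$ suppresses logarithmic factors and constants that depend only on $\nu$.

### 5.1 Upper Bound

**Theorem 5.1 (Sample complexity of LyCore; Lu and Chen, 2026).** *Let $\nu>0$, $\alpha,\beta\ge1$, and $\zeta,\kappa,\varepsilon,\delta\in(0,1)$, and suppose Assumption 2.1 holds. For any parameters satisfying Section 4.3, with probability at least $1-\delta$,*

$$\widehat\pi\in\Pi_{(1-\kappa)\zeta}\qquad\text{and}\qquad\rho(\widehat\pi)\ge\rho^\star_\zeta-\varepsilon.$$

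*With the parameters of Lu and Chen, $R=\widetilde O_\nu(\beta/(\zeta\varepsilon))$ and the algorithm draws $\widetilde O_\nu(N^\star)$ samples.*

**Why one bias suffices.** The learned policy attains the maximum in (2), while a competitor satisfies only an inequality. That inequality has the right sign to control the drift of $(\max\widehat h-\widehat h)^2$. It therefore bounds the fluctuations of $\widehat h$ under every feasible policy, and no competitor has to be evaluated in the empirical model.

### 5.2 Matching Lower Bound

**Theorem 5.2 (Minimax lower bound; Lu and Chen, 2026).** *Let $\nu>0$, $|\mathcal A|\ge3$, $c_W\ge1$, $\beta\ge2$, $\alpha\in[1,2]$, $\kappa\in(0,1/2]$, $\zeta\in(0,1/64]$, and $\varepsilon\in(0,1/480]$, with $c_W(\beta/\zeta)^\nu\ge8$. Suppose an algorithm achieves the two displayed guarantees of Theorem 5.1 with probability at least $2/3$ on every MDP satisfying Assumption 2.1. Then on some such MDP its expected number of queries is at least $c_\nu N^\star$, where $c_\nu>0$ depends only on $\nu$.*

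## 6 Conclusion

In the upper bound, Lyapunov drift plays two roles. In the empirical model, it bounds the bias and gives a maximum principle that orders the possible biases. In the true model, it limits how much of a return cycle remains after the potential first exceeds a given level. Together with a scalar Chernoff bound, these facts yield the optimal rate for LyCore.

## A Appendix Roadmap

Appendix B proves Theorem 5.1. Its supporting results follow: return cycles (C), drift learning (D), planning (E), concentration (F), and the sample count (G). Appendix H proves Theorem 5.2 and can be read separately.

We use two standard facts. The first is *Dynkin's formula*, a case of optional stopping. For a chain with kernel $Q$, a bounded function $F$, and integrable stopping times $\sigma_1\le\sigma_2$,

$$\mathbb E\sum_{\sigma_1\le t<\sigma_2}(QF-F)(S_t)=\mathbb E\big[F(S_{\sigma_2})-F(S_{\sigma_1})\big].$$

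The second is a Chernoff bound. If $\bar Z$ is the mean of $n$ independent copies of $Z$ and $|Z|\le1/b$, then

$$\mathbb P\Big(|\bar Z-\mathbb EZ|>b\,\mathbb EZ^2+\frac{\ell}{bn}\Big)\le2e^{-\ell}.\tag{5}$$

Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm b(Z-\mathbb EZ)}\le e^{b^2\mathbb EZ^2}$, and Markov's inequality gives (5).

## B Proof of Theorem 5.1

**Step 1: Fix the samples and prove stability.**

Set $c=1/56$. By Lemmas D.1, E.1, and F.2, the following three properties hold together with probability at least $1-\delta$.

**(D)** For every $s\in K\setminus\{s_\circ\}$ and every mixture $\theta$,

$$PW(s,\theta)\le(1-\zeta)W(s)\ \Longrightarrow\ \theta\in U(s)\ \Longrightarrow\ \max\{PW(s,\theta),\widehat PW(s,\theta)\}\le(1-\eta)W(s).$$

**(E)** The linear program and (2) have solutions, $\widehat\rho\in[0,1]$, and $\max\widehat h-\min\widehat h\le H$. The policy $\widehat\pi$ attains the maximum in (2) throughout $K$.

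**(F)** Let $h=\widehat h-\widehat h(s_\circ)$ on $K$ and $h=0$ elsewhere. Put $q(s,a)=\mathbb E(h(S')-h(s))^2$, where $S'\sim P(\cdot\mid s,a)$. At every sampled pair,

$$\big|(\widehat r+\widehat Ph)(s,a)-(r+Ph)(s,a)\big|\le c\,\xi(s)\big(1+q(s,a)/H\big).$$

Fix samples with these properties. By (D) inside $K$ and stability of $\pi_{\rm stab}$ outside it, $\widehat\pi\in\Pi_\eta\subseteq\Pi_{(1-\kappa)\zeta}$.

**Step 2: Derive the one-step inequalities.**

Let $\pi$ be $\widehat\pi$ or any member of $\Pi_\zeta$. Then $\pi\in\Pi_\eta$, and $\pi(\cdot\mid s)\in U(s)$ on $K$. Put $f=1+q^\pi/H$. Averaging (F) over actions and using (2), we have on $K$

$$r^\pi-\widehat\rho+P^\pi h-h\le c\,\xi f,\qquad\text{and}\qquad r^\pi-\widehat\rho+P^\pi h-h\ge-c\,\xi f\ \text{ if }\pi=\widehat\pi.\tag{6}$$

In particular, $P^\pi h-h\le1+f/4$. Let $w=\max h-h$, which takes values in $[0,H]$. Expanding the square gives

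$$P^\pi w^2-w^2=q^\pi-2w\,(P^\pi h-h)\ge H(f-1)-2H(1+f/4)=H(f/2-3).$$

Thus $\Phi=2w^2/H$ takes values in $[0,2H]$ and satisfies

$$f\le6+P^\pi\Phi-\Phi\qquad\text{on }K.\tag{7}$$

**Step 3: Add the errors over one cycle.**

Run $\pi$ in the true MDP from $s_\circ$, and let $\sigma=T_R$. The chain stays in $K$ before time $\sigma$. Also $h(S_\sigma)=0=h(S_0)$, so $\Phi(S_\sigma)=\Phi(S_0)$. By (7) and Dynkin's formula,

$$\mathbb E\sum_{t<\sigma}f(S_t)\le6\,\mathbb ET.$$

For $1\le u\le R$ we have $T_u\le\sigma\le T$. The same formula and Lemma 3.1(b) give

$$\mathbb E\sum_{T_u\le t<\sigma}f(S_t)\le6\,\mathbb E(T-T_u)+2H\,\mathbb P(T_u<T)\le\frac{8\beta H}{u}.$$

Since $B\ge\beta H$, every $s\in K$ satisfies

$$\xi(s)\le\varepsilon+\frac\varepsilon B\int_{\beta H}^R\mathbf 1\{W(s)>u\}\,du.$$

Moreover, $W(S_t)>u$ implies $t\ge T_u$. Hence

$$\mathbb E\sum_{t<\sigma}(\xi f)(S_t)\le6\varepsilon\,\mathbb ET+\frac\varepsilon B\int_{\beta H}^R\frac{8\beta H}u\,du=6\varepsilon\,\mathbb ET+8\varepsilon\le14\varepsilon\,\mathbb ET.\tag{8}$$

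**Step 4: Compare average rewards.**

By (1) and Dynkin's formula for $h$,

$$(\rho(\pi)-\widehat\rho)\,\mathbb ET=\mathbb E\sum_{t<\sigma}(r^\pi-\widehat\rho+P^\pi h-h)(S_t)+\mathbb E\sum_{\sigma\le t<T}(r^\pi(S_t)-\widehat\rho).$$

The last term has absolute value at most $\mathbb E(T-T_R)\le\beta H/R\le\varepsilon/4$. Apply (6) and (8) to the other term, using $14c=1/4$ and $\mathbb ET\ge1$. This gives

$$\rho(\pi)\le\widehat\rho+\varepsilon/2\quad\text{for all }\pi\in\Pi_\zeta,\qquad\quad\rho(\widehat\pi)\ge\widehat\rho-\varepsilon/2.$$

Therefore $\rho(\widehat\pi)\ge\rho^\star_\zeta-\varepsilon$. Appendix G counts the samples. ∎

## C Proof of Lemma 3.1

For $1\le u\le R$, splitting the sum at $\lceil(\log u)/\eta\rceil$ shows that

$$\sum_{t\ge0}\min\{1,u(1-\eta)^t\}\le(2+\log u)/\eta\le H.\tag{9}$$

(a) At each step, the conditional mean of $W(S_t)\mathbf 1\{t<\tau\}$ contracts by the factor $1-\eta$. Since $W\ge1$, we get $\mathbb P_x(\tau>t)\le W(x)(1-\eta)^t$. This tends to zero, and (9) bounds the mean when $W(x)\le R$.

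(b) For $t\ge1$, the process $X_t=W(S_t)\mathbf 1\{t<T\}$ contracts in the same way, and $\mathbb EX_1\le\beta$. Thus $\mathbb P(T>t)\le\beta(1-\eta)^{t-1}$ and $\mathbb ET<\infty$. Optional stopping for nonnegative supermartingales gives $\mathbb EX_{T_u}\le\beta$. On $\{T_u<T\}$ we have $X_{T_u}>u$, so $\mathbb P(T_u<T)\le\beta/u$. Finally,

$$\mathbb P(T-T_u>t)\le\min\{\beta/u,\ \mathbb EX_{T_u+t}\}\le(\beta/u)\min\{1,u(1-\eta)^t\}.$$

Sum over $t\ge0$ and use (9). ∎

## D Drift Learning

**Lemma D.1 (Drift transfer).** *Property (D) holds with probability at least $1-\delta/2$.*

*Proof.* Put

$$\gamma=\kappa\zeta,\qquad b=\frac{\gamma}{16(\alpha-1+\zeta)},\qquad\psi(x)=bx(\alpha-x)+\frac\gamma{16}.$$

Since $\alpha\zeta\le\alpha-1+\zeta$, we have $b\alpha\le1/16$. By (4), each batch size $n\ge n_{\rm stab}$ satisfies $2\Lambda/(bn)\le\gamma/16$.

Fix a non-reference pair and let $Y=W(S')/W(s)\in[0,\alpha]$. Let $m$ be its true mean and $\widetilde m$ its sample mean in the model batch, before next states are replaced. The variance of $Y$ is at most $m(\alpha-m)$. Apply (5) to $Y-m$ in both batches. Except with probability $4|\mathcal A||K|e^{-\Lambda}\le\delta/2$, all pairs satisfy the first two of the bounds

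$$|\widehat m-m|\le\psi(m),\qquad|\widetilde m-m|\le\psi(m),\qquad0\le\overline m-\widehat m\le\psi(\widehat m).\tag{10}$$

The third is deterministic. Either normalization of the sample variance gives $\widehat v\le2\widehat m(\alpha-\widehat m)$. By AM–GM, the square root in $\overline m$ is then at most $b\widehat m(\alpha-\widehat m)+\Lambda/(bn)$, and the remaining term is at most $\Lambda/(bn)$. Because $\psi$ is concave, (10) also holds for every mixture.

The maps $x\mapsto x\pm\psi(x)$ are strictly increasing on $[0,\alpha]$, and $\psi\le\gamma/8$ on $[1-\zeta,1]$. So if $|y-x|\le\psi(x)$ and one of $x,y$ is at most $t\in[1-\zeta,1-\gamma/8]$, the other is at most $t+\gamma/8$. For any mixture, therefore,

$$m\le1-\zeta\ \Rightarrow\ \widehat m\le1-\zeta+\tfrac\gamma8\ \Rightarrow\ \overline m\le1-\zeta+\tfrac\gamma4,$$

$$\widehat m\le\overline m\le1-\zeta+\tfrac\gamma2\ \Rightarrow\ m\le1-\zeta+\tfrac{5\gamma}8\ \Rightarrow\ \widetilde m\le1-\zeta+\tfrac{3\gamma}4=1-\eta.$$

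Replacing a next state by $s_\circ$ cannot increase $W$, so $\widehat PW\le\widetilde mW$. This proves (D). ∎

## E Constrained Planning

**Lemma E.1 (The output is greedy).** *Property (D) implies (E), whichever solutions the algorithm selects.*

*Proof.* Each $U(s)$ is a polytope containing $\pi_{\rm stab}(\cdot\mid s)$. Regard its vertices as the actions at $s$. By Lemma 3.1(a), every stationary policy of this finite empirical MDP reaches $s_\circ$ from every state, so it has one recurrent class. In a finite MDP with this property, the average-reward Bellman equation has a solution (Puterman, 1994, Theorem 8.4.3). Let $(\widehat\rho,\widehat h)$ be any solution of (2).

Let $x$ be feasible for the linear program, with state marginal $\mu$ and mixtures $\theta_s$. By stationarity, its objective is

$$\sum_s\mu(s)\big[(\widehat r+\widehat P\widehat h)(s,\theta_s)-\widehat h(s)\big]\le\widehat\rho.$$

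Equality holds exactly when $\theta_s$ is a maximizer in (2) wherever $\mu(s)>0$. The stationary distribution of a maximizing policy attains equality. Hence the optimal value is $\widehat\rho\in[0,1]$, and $\widehat\pi$ is a maximizer at states of positive mass. At the other states it is a maximizer by definition.

Finally, Dynkin's formula and Lemma 3.1(a), applied in the empirical chain, give

$$\widehat h(s)-\widehat h(s_\circ)=\widehat{\mathbb E}_s\sum_{t<\tau}\big(\widehat r^{\,\widehat\pi}(S_t)-\widehat\rho\big)\in[-\widehat\rho H,(1-\widehat\rho)H].\qquad∎$$

## F Bellman Concentration from Order

For $s\in K$, let $\mathcal G_s$ be the set of functions $g:K\to[-H,H]$ such that $g(s)=0$ and, for some $\lambda\in\mathbb R$,

$$\lambda+g(x)=\max_{\theta\in U(x)}(\widehat r+\widehat Pg)(x,\theta)\qquad\text{for all }x\in K\setminus\{s\}.$$

Let $\mathcal E_s$ be the event that, for every $x\in K\setminus\{s,s_\circ\}$, the set $U(x)$ is nonempty and $\widehat PW(x,\theta)<W(x)$ for all $\theta\in U(x)$. Neither $\mathcal G_s$ nor $\mathcal E_s$ depends on the model samples at $s$. Under (D), the event $\mathcal E_s$ holds, and $\widehat h-\widehat h(s)\in\mathcal G_s$ by Lemma E.1.

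**Lemma F.1 (Maximum principle).** *On $\mathcal E_s$, any $g,g'\in\mathcal G_s$ satisfy $g\le g'$ everywhere or $g\ge g'$ everywhere.*

*Proof.* Suppose $d=g-g'$ takes both signs. Label the functions so that their constants satisfy $\lambda\le\lambda'$. Among the minimizers of $d$, choose $x$ with the least potential. Since $d(x)<0$, we have $x\ne s$. Let $\theta$ attain the maximum for $g'$ at $x$. Subtracting the two equations gives

$$d(x)\ge\lambda'-\lambda+\widehat Pd(x,\theta)\ge\lambda'-\lambda+d(x).$$

Hence $\lambda=\lambda'$, and every successor of $(x,\theta)$ also minimizes $d$. By the choice of $x$, $\widehat PW(x,\theta)\ge W(x)$. This forces $x=s_\circ$, so $d(s_\circ)<0$. As $\lambda=\lambda'$, we may exchange $g$ and $g'$ and obtain $d(s_\circ)>0$, a contradiction. ∎

**Lemma F.2 (Row errors).** *The probability that (D) holds and (F) fails is at most $\delta/2$.*

*Proof.* Fix a sampled pair $(s,a)$, and write $n=n(s)$ and $\xi=\xi(s)$. Condition on all samples except the model samples at $s$, and suppose $\mathcal E_s$ holds.

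Rounding down preserves order, so the integer vectors $\lfloor ng\rfloor$, $g\in\mathcal G_s$, form a chain. Distinct members of a chain have distinct coordinate sums. There are therefore at most $|K|(2nH+1)+1\le3|K|nH$ of them.

Extend functions on $K$ to $\mathcal S$ by their value at $s_\circ$. For each rounded vector, let $Z$ be the sampled reward plus $\lfloor ng(S')\rfloor/n$. Then $|Z-g(S')|\le1$, so $|Z|\le H+1$ and $\mathbb EZ^2\le2\,\mathbb Eg(S')^2+2$.

Apply (5) with $b=c\xi/(4H)$ and $\ell=2\Lambda$, and take a union bound over the chain. Undoing the rounding changes the error by at most $1/n\le\Lambda/(bn)$. Thus, except with probability $6|K|nHe^{-2\Lambda}$, every $g\in\mathcal G_s$ satisfies

$$\big|(\widehat r+\widehat Pg-r-Pg)(s,a)\big|\le\frac{c\xi}{2H}\big(\mathbb Eg(S')^2+1\big)+\frac{12H\Lambda}{c\xi n}\le c\xi\Big(1+\frac{\mathbb Eg(S')^2}{H}\Big).$$

The last step uses (4) and $C\ge24/c^2$.

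Under (D), take $g=h-h(s)$. Subtracting a constant does not change the left side, and $\mathbb Eg(S')^2=q(s,a)$. This is (F) at $(s,a)$. By (4), the failure probabilities over all pairs sum to at most $\delta/2$. ∎

## G Sample Allocation and Counting

**The original parameters.** The parameters of Lu and Chen appear in their equations (3), (8), and (44)–(47), with sufficiently large universal constants. They take $H$ to be a large multiple of $(1+\log R)/\eta$, and $R$ of order $\frac{\beta}{\zeta\varepsilon}\log\frac{e\beta}{\zeta\varepsilon}$ with a still larger constant. This gives (3). Their $n_{\rm stab}$ is a constant multiple of the bound in (4), and they impose the floor $n(s)\ge n_{\rm stab}$ off $s_\circ$. Their $\Lambda$ is logarithmic in the problem parameters and satisfies (4).

They use $\Theta(L)$ blocks, and $W$ varies by at most a factor of two on each outer shell. Write $y=B/(\varepsilon W(s))$. Before the floor is imposed, their $n(s)$ equals, up to universal factors,

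$$C_{\rm perf}\Lambda H\cdot\begin{cases}L^2/\varepsilon^2,&W(s)\le2\beta H,\\ 1+y+y^2,&W(s)>2\beta H,\end{cases}$$

where $C_{\rm perf}$ is their large constant. Now $1/\xi=\max\{1,\min\{1/\varepsilon,y\}\}$. In the first case $y\ge1/(2\varepsilon)$, and in the second $y\le L/\varepsilon$. So the displayed quantity is between $\Omega(1)$ and $O(L^2)$ times $C_{\rm perf}\Lambda H/\xi^2$. It therefore satisfies (4) and is $\widetilde O(H/\xi^2)$.

**The total.** Let $p=\min\{2,\nu\}$. On $K$,

$$\xi^{-2}\le1+\varepsilon^{-2}(B/W)^p\le1+\varepsilon^{-2}B^pR^{\nu-p}\,W^{-\nu}.$$

Core growth gives

$$\sum_{s\in K}W(s)^{-\nu}=\frac{|K|}{R^\nu}+\int_1^R\frac{\nu|\mathcal K_u|}{u^{\nu+1}}\,du\le c_W(1+\nu\log R).$$

The number of samples is thus at most

$$2|\mathcal A|c_WR^\nu n_{\rm stab}+\widetilde O_\nu\Big(|\mathcal A|c_WH\big(R^\nu+\varepsilon^{-2}B^pR^{\nu-p}\big)\Big).$$

Substitute $H=\widetilde O(1/\zeta)$, $B=\widetilde O(\beta/\zeta)$, and $R=\widetilde O(\beta/(\zeta\varepsilon))$. Since $2+\nu-p=\max\{2,\nu\}$, the total is $\widetilde O_\nu(N^\star)$. ∎

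## H Proof of Theorem 5.2

### H.1 A Testing Lemma

**Lemma H.1 (Many hidden arms).** *Consider $m$ tasks with $k\ge2$ arms each. In each task, one hidden arm is $\mathrm{Ber}(p)$, with $0<p<1$, and the others are $\mathrm{Ber}(p')$, with $p'\ne p$. An adaptive algorithm outputs a subprobability vector on the arms of each task. Let $g_i$ be its mass on the hidden arm of task $i$, and let $\bar g$ be the average of the $g_i$. If $\mathbb P(\bar g\ge0.9)\ge2/3$ on every instance, then on some instance the expected number of queries is at least*

$$\frac{mk}{4000D},\qquad\text{where }D=\frac{(p-p')^2}{p(1-p)}.$$

*Proof.* Choose the hidden arms independently and uniformly, so that $\mathbb E\bar g\ge0.6$. Let $N_i$ count the queries to task $i$, and put $M=k/(200D)$.

Fix $i$ and the other hidden arms. Abort the algorithm just before $N_i$ would exceed $M$, and assign output zero to runs that abort or never stop. Let $\mathbb P_a$ be the law of this run when arm $a$ is hidden in task $i$. Let $\mathbb P_0$ be its law when all arms of task $i$ are $\mathrm{Ber}(p')$.

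Since $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le D$, the chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le DM$. Under $\mathbb P_0$, the output masses in task $i$ sum to at most one. Pinsker's and Jensen's inequalities therefore give

$$\mathbb E\big[g_i\mathbf 1\{N_i\le M\}\big]\le\frac1k+\sqrt{\frac{DM}{2k}}\le0.55.$$

Hence $\sum_i\mathbb P(N_i>M)\ge m/20$, and $\mathbb E\sum_iN_i\ge mM/20$. ∎

### H.2 Common Geometry

Let $u^\star=\beta/(480\zeta\varepsilon)$ and take $u\in[\beta/\zeta,u^\star]$, so that $u\ge128$. Create $m=\lfloor c_Wu^\nu\rfloor-3\ge c_Wu^\nu/2$ leaves of potential $u$. This leaves room under the core-growth bound for $s_\circ$ and two more states of potential at least $u$.

The reference state has reward zero. It moves to a uniform leaf with probability $\lambda=\beta/(2u)$ and otherwise stays put, so $PW(s_\circ,a_\circ)\le1+\beta/2\le\beta$. Write $y=\lambda/(2\zeta)\in[120\varepsilon,1/4]$.

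In both families below, rewards are deterministic. The only informative part of a query is whether a leaf action returns to $s_\circ$, so Lemma H.1 applies.

### H.3 The Performance Family

Every leaf action is an arm and has reward one. It returns to $s_\circ$ with probability $p=2\zeta$ if hidden and $p'=2\zeta(1+d)$ otherwise, where $d=40\varepsilon/y\le1$. With the remaining probability it stays at the leaf. All actions have drift margin at least $\zeta$, so any fixed action serves as $\pi_{\rm stab}$.

By (1), a policy has average reward $y'/(1+y')$, where

$$y'=\frac ym\sum_i\frac1{1+d(1-g_i)}\le y\Big(1-\frac{d(1-\bar g)}2\Big).$$

Always playing the hidden arms gives $y'=y$. Since $(1+y)^2\le2$, the loss is at least $yd(1-\bar g)/4=10\varepsilon(1-\bar g)$. Success therefore forces $\bar g\ge0.9$.

Here $D\le4\zeta d^2$, so Lemma H.1 gives a lower bound of order $|\mathcal A|c_Wu^{\nu-2}\beta^2/(\zeta^3\varepsilon^2)$. Take $u=\beta/\zeta$ if $\nu\le2$ and $u=u^\star$ otherwise. This yields the first term of $N^\star$.

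### H.4 The Stability Family

Put $\omega=\alpha-1+\zeta$. If $\omega<60\kappa\zeta$, then $\kappa>1/60$, and the second term of $N^\star$ is at most $3600$ times the first. So assume $\omega\ge60\kappa\zeta$. Take $u=u^\star$, which gives $y=120\varepsilon$.

Add states $z_0,z_1$ of potential $\alpha u$. Under every action, $z_j$ has reward $j$, returns to $s_\circ$ with probability $2\zeta$, and otherwise stays put. Leaves now have reward zero. Set

$$p=\frac{\omega}{\alpha-1/u}\le\frac23,\qquad p'=\frac{\omega-60\kappa\zeta}{\alpha-1/u}.$$

At each leaf, one known action moves to $s_\circ$ with probability $p$ and to $z_0$ otherwise. This action defines $\pi_{\rm stab}$. The other $|\mathcal A|-1$ actions are arms. An arm moves to $s_\circ$ with probability $p$ if hidden and $p'$ if not, and to $z_1$ otherwise.

The ratio $PW/W$ equals $1-\zeta$ for the known action and the hidden arm. It equals $1-\zeta+60\kappa\zeta$ for the other arms. A policy $\pi\in\Pi_{(1-\kappa)\zeta}$ thus puts mass at most $1/60$ on non-hidden arms at each leaf.

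Let $\pi^\star\in\Pi_\zeta$ always play the hidden arms. Its mean cycle reward is $y(1-p)$, and its mean cycle length is at most $1+\lambda+y\le2$. Hence $\rho(\pi^\star)\ge y/6=20\varepsilon$.

Because $p'\le p$, the mean cycle length of $\pi$ is at least that of $\pi^\star$. Its mean cycle reward is at most $y[(1-p)\bar g+1/60]$. Therefore $\rho(\pi)\le(\bar g+1/20)\rho(\pi^\star)$. Success requires $\rho(\pi)\ge0.95\,\rho(\pi^\star)$, and so forces $\bar g\ge0.9$.

Now $D=O(\kappa^2\zeta^2/\omega)$, and Lemma H.1 gives a lower bound of order $|\mathcal A|c_W(u^\star)^\nu\omega/(\kappa^2\zeta^2)$. This is the second term of $N^\star$, up to a factor depending only on $\nu$. The larger of the two lower bounds is at least half their sum, which proves Theorem 5.2. ∎
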